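# A SHORT CONVERGENCE PROOF FOR THE KAHYA–CHEN METHOD IN UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of Argyros' local and semi-local convergence theorems for the Kahya–Chen method, after correcting misprints in their error estimates. Both theorems follow from writing the difference quotient of the method as an average of the second derivative. At a nondegenerate stationary point where the normalized second derivative is center-Lipschitz with constant $\ell$, the guaranteed radius of convergence grows from $6/(23\ell)$ to $2/(5\ell)$, provided the ball lies in the domain. Examples show that the corrections are needed.

2010 *Mathematics Subject Classification*: 65H05, 65K05, 90C30.

*Key words and phrases*: univariate optimization, Newton-like method, center-Lipschitz condition, local and semi-local convergence.

## 1. Introduction

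Let $S$ be $\mathbb R$ or $\mathbb C$, and let $F$ be a twice differentiable $S$-valued function on a convex set $D\subseteq S$. We seek a solution $x^*$ of

$$F'(x)=0. \tag{1.1}$$

This equation arises whenever a smooth function is minimized along a line. A local convergence theorem for an iteration says how close to $x^*$ it suffices to start. A semi-local theorem deduces existence of $x^*$ and convergence from data at the starting points.

Newton's method for (1.1) divides $F'(x_n)$ by $F''(x_n)$, and the secant method divides it by a difference quotient of $F'$. Kahya and Chen [4] use values of $F$ as well. Given $x_{-1},x_0\in D$, they set

$$x_{n+1}=x_n-\frac{F'(x_n)}{A_n},\qquad A_n=\frac{2}{x_n-x_{n-1}}\left(F'(x_n)-\frac{F(x_n)-F(x_{n-1})}{x_n-x_{n-1}}\right). \tag{1.2}$$

This is also the two-point quadratic interpolation method for line search [6]. For sufficiently smooth $F$ with $F''(x^*)F'''(x^*)\ne0$, its order is $(1+\sqrt5)/2$ [4]. Argyros [1, Theorems 2.1 and 2.2] obtained a convergence radius and a semi-local criterion under Lipschitz-type conditions on $F''$ alone. We know of no other proof of these two theorems.

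The proof in [1] carries out three separate expansions into double integrals: one to invert $A_n$, one for the error, and one for the residual. We replace all three by the observation that *$A_n$ is an average of $F''$*. The secant slopes $B$ of $F'$ are averages of $F''$ too, and each step multiplies the error, and likewise the residual, by a factor of the form $1-B/A_n$. It therefore suffices to compare two averages of the same function. This needs only the triangle inequality, and it gives better constants.

The ingredients are classical. The average is a case of the Peano kernel, or Genocchi–Hermite, formula for divided differences [2, Section 9], and the double integrals of [1] contain it implicitly. The error identities are the usual ones for Newton-like methods [5]. The normalization is standard (see [3]), and the uniqueness arguments are those of [1]. The number $2/(5\ell)$ is known as a convergence radius for Newton's method under a center-Lipschitz condition (cf. [7]). Our contribution is the shorter route to the theorems of [1], together with the improved constants.

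Two error estimates in [1] are false as printed. We prove them in the corrected form indicated by the proofs in [1].

Section 2 contains the two theorems, their proofs, and a comparison with [1] that lists every correction. Section 3 contains examples.

## 2. Convergence analysis

Write $U(w,\rho)$ and $\bar U(w,\rho)$ for the open and closed balls in $S$ with center $w$ and radius $\rho$. For $u,v\in D$ and $h=v-u$, define two averages of $F''$:

$$A(u,v)=\int_0^1 2t\,F''(u+th)\,dt,\qquad B(u,v)=\int_0^1F''(u+th)\,dt .$$

In both theorems $F''$ is bounded on segments, so the fundamental theorem of calculus holds with Lebesgue integrals. Applied to $F'(u+th)$ and to $thF'(u+th)-F(u+th)$ as functions of $t$, it gives

$$F'(v)-F'(u)=B(u,v)h,\qquad F'(v)h-F(v)+F(u)=\tfrac12A(u,v)h^2. \tag{2.1}$$

Hence $A_n=A(x_{n-1},x_n)$. We take this as the definition of $A_n$ when $x_n=x_{n-1}$.

For $z\in D$, put

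$$m_n(z)=\int_0^1 2t\,|(1-t)x_{n-1}+tx_n-z|\,dt\ \le\ \tfrac13|x_{n-1}-z|+\tfrac23|x_n-z|. \tag{2.2}$$

If $|F''(x)-F''(z)|\le K|x-z|$ for all $x\in D$, then averaging this inequality gives

$$|A_n-F''(z)|\le Km_n(z),\qquad |B(u,v)-F''(z)|\le\tfrac K2\big(|u-z|+|v-z|\big). \tag{2.3}$$

Multiplying $F$ by a nonzero constant changes neither the iterates nor the hypotheses below.

**THEOREM 2.1.** *Let $F:D\to S$ be twice differentiable on the convex set $D$. Let $x^*\in D$, $\ell>0$ and $0<r\le 2/(5\ell)$ satisfy $F'(x^*)=0$, $F''(x^*)\ne0$, $U(x^*,r)\subseteq D$ and*

$$|F''(x^*)^{-1}(F''(x)-F''(x^*))|\le\ell|x-x^*|\qquad(x\in D).$$

*Then, for all $x_{-1},x_0\in U(x^*,r)$, the iterates (1.2) are defined, lie in $U(x^*,r)$ and converge to $x^*$. Put $\rho=\max\{|x_{-1}-x^*|,|x_0-x^*|\}$ and*

$$\alpha_n=\ell\big(m_n(x^*)+\tfrac12|x_n-x^*|\big),\qquad \beta_n=1-\ell m_n(x^*).$$

*For every $n\ge0$ we have $\beta_n>0$ and*

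$$|x_{n+1}-x^*|\le\frac{\alpha_n}{\beta_n}|x_n-x^*|,\qquad \frac{\alpha_n}{\beta_n}\le\lambda:=\frac{3\ell\rho}{2(1-\ell\rho)}<1. \tag{2.4}$$

*Equation (1.1) has no other solution in $D\cap U(x^*,2/\ell)$.*

*Proof.* Normalize so that $F''(x^*)=1$, and use (2.3) with $z=x^*$, $K=\ell$. Since $\ell\rho<2/5$, we have $\lambda<1$.

Suppose $x_{n-1},x_n\in\bar U(x^*,\rho)$. Then $m_n(x^*)\le\rho$, so $|A_n|\ge\beta_n\ge1-\ell\rho>0$ and $x_{n+1}$ is defined. With $B=B(x^*,x_n)$ we have $F'(x_n)=B(x_n-x^*)$, whence

$$x_{n+1}-x^*=\frac{A_n-B}{A_n}(x_n-x^*),\qquad |A_n-B|\le|A_n-1|+|B-1|\le\alpha_n\le\tfrac32\ell\rho. \tag{2.5}$$

This gives (2.4) and $x_{n+1}\in\bar U(x^*,\rho)$. By induction, $|x_n-x^*|\le\lambda^n\rho\to0$.

If $y\in D$ and $0<|y-x^*|<2/\ell$, then $|B(x^*,y)-1|<1$, so $F'(y)=B(x^*,y)(y-x^*)\ne0$. ∎

**THEOREM 2.2.** *Let $F:D\to S$ be twice differentiable on the convex set $D$. Let $x_{-1},x_0\in D$ with $F''(x_0)\ne0$ and $A_0\ne0$. Suppose that $L_0,L>0$, $b,c,R\ge0$ and $q\in[0,1)$ satisfy*

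$$|x_{-1}-x_0|\le b,\qquad |A_0^{-1}F'(x_0)|\le c,\qquad \bar U(x_0,R)\subseteq D,$$

$$|F''(x_0)^{-1}(F''(x)-F''(x_0))|\le L_0|x-x_0|\qquad(x\in D),$$

$$|F''(x_0)^{-1}(F''(x)-F''(y))|\le L|x-y|\qquad(x,y\in D),$$

*and*

$$\max\Big\{b,\frac c{1-q}\Big\}\le R\le\frac q{L+L_0q}. \tag{2.6}$$

*Then the iterates (1.2) are defined, lie in $\bar U(x_0,R)$ and converge to a solution $x^*\in\bar U(x_0,R)$ of (1.1). Put $d_n=|x_n-x_{n-1}|$ and $\delta_n=1-L_0m_n(x_0)$. For every $n\ge0$ we have $\delta_n>0$ and*

$$d_{n+2}\le\frac{L\big(\frac12d_{n+1}+\frac13d_n\big)d_{n+1}}{\delta_{n+1}},\qquad |x_n-x^*|\le\frac{q^nc}{1-q}. \tag{2.7}$$

*Equation (1.1) has no other solution in $D\cap U(x_0,2/L_0-R)$.*

*Proof.* Normalize so that $F''(x_0)=1$. By (2.6), $L_0R<1$ and $LR\le q(1-L_0R)$. Whenever $x_{k-1},x_k\in\bar U(x_0,R)$, estimates (2.2) and (2.3) with $z=x_0$, $K=L_0$ give

$$|A_k|\ge\delta_k\ge1-L_0R>0.$$

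Suppose that $x_{-1},\dots,x_{n+1}$ lie in $\bar U(x_0,R)$ and that $d_{k+1}\le q^kc$ for $0\le k\le n$. This holds for $n=0$. Then $x_{n+2}$ is defined, and $d_n,d_{n+1}\le\max\{b,c\}\le R$. With $B=B(x_n,x_{n+1})$, formulas (2.1) and (1.2) give

$$F'(x_{n+1})=F'(x_n)+B(x_{n+1}-x_n)=(B-A_n)(x_{n+1}-x_n).$$

Compare both averages with $F''(x_n)$, using (2.2) and (2.3) with $z=x_n$, $K=L$:

$$|F'(x_{n+1})|\le L\big(\tfrac12d_{n+1}+\tfrac13d_n\big)d_{n+1}\le LR\,d_{n+1}. \tag{2.8}$$

Dividing by $|A_{n+1}|$ gives the first bound in (2.7), and also $d_{n+2}\le qd_{n+1}\le q^{n+1}c$. Hence $|x_{n+2}-x_0|\le c/(1-q)\le R$, and the induction is complete.

Summing the geometric series shows that $\{x_n\}$ has a limit $x^*\in\bar U(x_0,R)$ satisfying the second bound in (2.7). By (2.8) and continuity, $F'(x^*)=0$.

If $y\in D\cap U(x_0,2/L_0-R)$ and $y\ne x^*$, then $|B(x^*,y)-1|\le\frac{L_0}2(R+|y-x_0|)<1$, so $F'(y)=B(x^*,y)(y-x^*)\ne0$. ∎

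**REMARK 2.3.** We check that these results contain both theorems of [1], with the corrections listed in (c).

(a) The double integrals in the statements of [1] equal $\frac12m_n(x^*)$ and $\frac12m_n(x_0)$, because for continuous $\varphi$,

$$\int_0^1\!\!\int_0^1\varphi(\theta+s(1-\theta))(1-\theta)\,ds\,d\theta=\int_0^1\!\!\int_\theta^1\varphi(t)\,dt\,d\theta=\int_0^1t\varphi(t)\,dt .$$

In particular, our $\beta_n$ is that of [1]. The local theorem of [1] is the case $r=6/(23\ell)$ of Theorem 2.1. Its uniqueness balls $\bar U(x^*,T)\subseteq D$, with $T<2/\ell$, lie in our uniqueness region. The uniform factor $\lambda$ also closes a small gap in [1], where convergence is inferred from strict decrease of the errors alone.

(b) In place of (2.6), the semi-local theorem of [1] takes $R=3q/(9L+5L_0q)$ and assumes $g(q)\le0$, where

$$g(q)=(5-3L_0b)q^2-\big(3(1+3Lb)-5L_0(b+c)\big)q+9L(b+c).$$

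This $R$ is at most $q/(L+L_0q)$, and expansion shows that

$$g(q)=(9L+5L_0q)(1-q)\Big(b+\frac c{1-q}-R\Big)+2(1+L_0b)q^2 .$$

So $g(q)\le0$ implies (2.6). The first numerator in (2.7) is at most the quantity $\gamma_n=L(\frac12d_{n+1}+d_n)d_{n+1}$ of [1], so $d_{n+2}\le\gamma_n/\delta_{n+1}$. The uniqueness balls $\bar U(x_0,R_1)\subseteq D$, with $R_1<2/L_0-R$, again lie in our uniqueness region.

(c) The statements in [1] need the following corrections.

1. In [1, (2.6)], $\alpha_n$ is printed as $\frac12m_n(x^*)+\frac12\ell|x_n-x^*|$. The double integral lacks the factor $2\ell$, which is present in the proof [1, (2.11)].
2. In [1, (2.24)], $\delta_n$ is printed as $\frac12m_n(x_0)$ instead of $1-L_0m_n(x_0)$. Also, the denominator in [1, (2.22)] must have index $n+1$, as it does in the proof [1, (2.25)].
3. In the local theorem, $2/L$ should read $2/\ell$, and the strict decrease of the error requires $x_n\ne x^*$.

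Examples 3.2 and 3.3 show that the estimates fail without the first two corrections.

## 3. Numerical examples

The first example is taken from [1]. The other two test the error estimates.

**EXAMPLE 3.1.** Let $F(x)=e^x-x$ on $D=[-1,1]$, so that $x^*=0$ and $\ell=e-1$. Theorem 2.1 gives the radius $2/(5\ell)\approx0.2328$, compared with $6/(23\ell)\approx0.1518$.

**EXAMPLE 3.2.** Let $D=\mathbb R$ and $0<\varepsilon<x_0<x_{-1}<1$. Choose a continuous $\sigma:\mathbb R\to[-1,1]$ equal to $1$ on $(-\infty,x_0-\varepsilon]$ and to $-1$ on $[x_0,\infty)$. Let $F'(0)=0$ and $F''(x)=1+x\sigma(x)$, so that we may take $x^*=0$ and $\ell=1$. Then $A_0=1-m_0(0)=\beta_0$, and $B(0,x_0)\to1+x_0/2$ as $\varepsilon\to0$. The identity in (2.5) yields

$$\frac{|x_1|}{x_0}\longrightarrow\frac{m_0(0)+x_0/2}{1-m_0(0)}=\frac{\alpha_0}{\beta_0}.$$

Taking $x_{-1}<6/23$ and $\varepsilon$ small refutes the estimate with the smaller $\alpha_0$ printed in [1].

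If instead $x_0>2/5$, then $m_0(0)>2/5$ and the limit exceeds $1$. Thus $2/(5\ell)$ is the largest radius on which the hypotheses guarantee that every step reduces the error. We do not claim that it is the largest radius for convergence alone.

**EXAMPLE 3.3.** Let $D=\mathbb R$, $b=10^{-5}$, $c=10^{-2}$, $x_{-1}=-b$, $x_0=0$ and

$$F(x)=\tfrac12x^2-\tfrac16x^3-c\big(1+\tfrac b3\big)x .$$

Here $L_0=L=1$ and $x_1=c$. With $q=1/4$ we get $g(q)\approx-0.335$, so the semi-local hypotheses of [1] hold. Direct computation gives

$$d_2=\frac{c(c/2+b/3)}{1-2c/3}\approx5.037\cdot10^{-5},\qquad \frac{\gamma_0}{\delta_0}=\frac{c(c/2+b)}{1-b/3}\approx5.010\cdot10^{-5}.$$

So the first bound in (2.7) is attained for $n=0$, and $\delta_{n+1}$ cannot be replaced by $\delta_n$ in the estimate of [1].

Now replace $F(x)$ by $\tau^2F(x/\tau)$, multiply $x_{-1},b,c$ by $\tau$, and divide $L_0,L$ by $\tau$. The hypotheses persist and $d_2$ is multiplied by $\tau$, while the printed bound $\gamma_0/(\frac12m_0(x_0))$ is unchanged. That bound therefore fails for large $\tau$.
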